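# Leaving the Saddle First: The Exact Order of SAM's Advantage over Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-Aware Minimization (SAM) is often credited with escaping saddle points faster than gradient descent (GD). Lyu et al. (2024) proved such a comparison for a quadratic approximation, assuming that the gradients stay small along both trajectories. That assumption ends the comparison before any escape takes place. We prove a comparison for the true loss that lasts through the whole escape. The saddle may have any index and a singular Hessian. We require that positive curvature dominates and that one eigenvalue lies in an explicit negative window. Start at distance $\delta$ from the saddle, in almost any direction, with a small perturbation radius $\rho\gg\delta$. Then SAM moves $\Theta(\rho/\delta)$ times farther than GD along the most negative curvature, at every step until it leaves a fixed neighborhood. We determine both exit times up to additive constants and show that the window cannot be widened. The proof rests on a monotonicity property of SAM's gradient norm on indefinite quadratics.

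## 1 Introduction

Networks trained on long-tailed data can stop near saddle points of the tail-class loss, and SAM (Foret et al. 2021) is used to move them away (Rangwani et al. 2022). Theorem 1 of Lyu et al. (2024) supports this practice. It shows that SAM's displacement along the most negative curvature exceeds that of GD by a factor $\mu$.

That theorem replaces the loss by its second-order expansion. Its hypothesis involves the largest gradient norm on the trajectories being compared, and it fails as soon as SAM has moved a short distance (Remark 2). Meanwhile, other analyses find that saddles can attract SAM (Compagnoni et al. 2023; Kim et al. 2023). An early lead therefore need not turn into an escape.

We identify a condition on the Hessian under which it does. Our contributions are as follows.

- **A comparison through the whole escape.** For losses with Lipschitz Hessian, we give matching upper and lower bounds of order $\rho/\delta$ on SAM's gain, both exit times, and a decrease of the loss (Theorem 1).
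- **Global escape on quadratics.** Above an explicit level, SAM's gradient norm never falls below a value from which it has risen. This yields escape from almost every initial point (Theorem 3) and an explicit, dimension-free gain valid for all time (Corollary 4).
- **The limits of the advantage.** The spectral window is optimal. From other starting points SAM is slower than GD, and it can leave along a different eigenvector (Proposition 5).

## 2 Related Work

### Long-Tail Learning

Rangwani et al. (2022) show that SAM amplifies the stochastic gradient along negative curvature, under a correlated negative curvature assumption. Lyu et al. (2024) drop that assumption and compare trajectories over several steps. Their baseline is called SGD, but their proof uses exact gradients, so we call it GD.

### Dynamics of SAM

On convex quadratics, SAM converges to a two-cycle along the top eigenvector (Bartlett, Long, and Bousquet 2023; Wen, Ma, and Li 2023). The recursion (2) and the level $\beta$ below come from this work. Our level $\alpha$ adapts the crossing levels of Bartlett et al. to negative eigenvalues. We also borrow the idea of following the top coordinate over the times when the gradient is small, from Arora, Li, and Panigrahi (2022) and Wen et al. Those arguments use absorbing sets or a decreasing potential, which depend on convexity. Lemmas 6 and 7 are our replacement for them.

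### Escaping Saddle Points

GD avoids strict saddles from almost every start (Lee et al. 2019), and we use the null-set argument from that work. Normalizing the gradient is known to shorten escape (Levy 2016; Murray, Swenson, and Kar 2019). SAM normalizes only its ascent step, which can also hold it back. Compagnoni et al. (2023) and Kim et al. (2023) show attraction to saddles in continuous-time models, and Park et al. (2025) find non-stationary attractors at large radii.

### Notation

The loss $\mathcal L$ on $\mathbb R^d$ has a critical point $w^*$ with Hessian $\mathcal H$. Its extreme eigenvalues are $\lambda_{\min}<0<\lambda_{\max}$, with unit eigenvectors $v_{\min}$ and $v_{\max}$. We write $\Pi$ for the orthogonal projection onto the eigenspace of $\lambda_{\min}$. If that eigenvalue is simple, then $\|\Pi x\|=|\langle v_{\min},x\rangle|$.

## 3 Preliminary

### Sharpness-Aware Minimization

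From a common point $w_0=\widetilde w_0$, GD and SAM iterate

$$
w_{t+1}=w_t-\eta\nabla\mathcal L(w_t),\qquad
\widetilde w_{t+1}=\widetilde w_t-\eta\nabla\mathcal L\Big(\widetilde w_t+\rho\frac{\nabla\mathcal L(\widetilde w_t)}{\|\nabla\mathcal L(\widetilde w_t)\|}\Big).
$$

At a zero gradient, any perturbation of norm at most $\rho$ may be used. We put $b=1+\eta|\lambda_{\min}|$, the factor by which GD expands along $v_{\min}$.

### Spectral Conditions

The following is assumed throughout.

**Assumption A.** We have $0<\eta\lambda_{\max}<2$, and at least one of the following holds:

- (a) $\lambda_{\max}\ge3|\lambda_{\min}|$;
- (b) $\lambda_{\max}\ge|\lambda_{\min}|$ and $\eta|\lambda_{\min}|\le1/14$.

Case (a) allows every stable step size. Escape is governed by the *window condition*

$$
\mathcal H\text{ has an eigenvalue in }(-\tau,0),\qquad \tau=\frac{\eta\lambda_{\max}^2}{2-\eta\lambda_{\max}}. \tag{W}
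$$

This eigenvalue need not be $\lambda_{\min}$. Under Assumption A, (W) is automatic when $\eta\lambda_{\max}\ge1$.

### The Quadratic Model

Let $A=\eta\mathcal H$ and $B=I-A$. Take an orthonormal eigenbasis $(e_i)$ of the range of $A$, with eigenvalues $a_i\ne0$, and put $b_i=1-a_i$. Write

$$
a_1=\Lambda=\eta\lambda_{\max},\qquad M=\eta|\lambda_{\min}|,\qquad \nu=\min_{a_i<0}|a_i|.
$$

Then $M<2/3$ and $\|B\|=b=1+M$. Define

$$
\beta=\frac{\Lambda^2}{2-\Lambda},\qquad
\alpha=\min\Big\{\beta,\ \min_{a_i<0}\frac{\Lambda^2+a_i^2}{2-\Lambda+|a_i|}\Big\},\qquad
\kappa=(2-\Lambda)\min\{1,\Lambda\}\le1 .
$$

Condition (W) says that $\nu<\beta$. Each fraction in $\alpha$ is a mediant of $\beta$ and $|a_i|$, so (W) implies

$$
\nu<\alpha<\beta. \tag{1}
$$

For a quadratic loss, write the scaled gradient as $z_t=A(\widetilde w_t-w^*)/\rho=r_tu_t$, with $r_t\ge0$ and $\|u_t\|=1$. SAM becomes

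$$
z_{t+1}=r_tBu_t-A^2u_t,\qquad\text{that is,}\qquad z_{t+1,i}=-y_i(r_t)\,u_{t,i},\quad y_i(r)=a_i^2-b_ir. \tag{2}
$$

Components of $\widetilde w_t$ in $\ker A$ do not move. We allow $r_0=0$ with a prescribed $u_0$, which is the limit of starts approaching the saddle.

### Roadmap

Section 4 states the main theorem for smooth losses. Section 5 treats quadratics, first the advantage of SAM and then its limitation. The proofs are in Appendix B.

## 4 Analysis of SAM on Smooth Losses

### Advantage: SAM Stays Ahead of GD Until It Has Escaped

**Theorem 1.** *Suppose that $\nabla^2\mathcal L$ is Lipschitz near $w^*$ and that (W) holds. There are $R>0$ and an open subset $\Xi$ of the unit sphere, of full measure, such that every compact $\mathcal K\subset\Xi$ has a constant $C$ with the following property.*

*Let $\xi\in\mathcal K$, $0<\rho\le1/C$, $0<\delta\le\rho/C$ and $w_0=w^*+\delta\xi$. Let $\widetilde T$ and $T$ be the first times at which SAM and GD are farther than $R$ from $w^*$. Then:*

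1. *For every $1\le t\le\widetilde T$,*
$$
\frac{\rho}{C\delta}\,\|\Pi(w_t-w_0)\|\ \le\ \|\Pi(\widetilde w_t-w_0)\|\ \le\ \frac{C\rho}{\delta}\,\|\Pi(w_t-w_0)\|.
$$
2. *$|\widetilde T-\log_b(1/\rho)|\le C$ and $|T-\log_b(1/\delta)|\le C$.*
3. *$\mathcal L(\widetilde w_{\widetilde T})\le\mathcal L(w^*)-|\lambda_{\min}|R^2/4$.*

The constants may depend on $\mathcal L$ and $\eta$, but not on $\rho$ or $\delta$. In particular, SAM's exit time stays bounded as the start approaches the saddle. By Lemma 10, no other choice of perturbations of norm at most $\rho$ improves this time by more than an additive constant.

**Remark 2.** Let $L$ be the largest gradient norm on the two trajectories up to time $t$. The hypothesis of Lyu et al. (2024, Theorem 1) for a gain $\mu\ge1$ is equivalent to

$$
\eta\rho\lambda_{\min}^2/L\ \ge\ (1+\mu)b+1. \tag{3}
$$

In their quadratic model this forces

$$
|\langle v_{\min},\widetilde w_t-w_0\rangle|\le 2L/|\lambda_{\min}|\le\tfrac23\eta\rho|\lambda_{\min}|.
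$$

It also forces $\mu\le M^2/r_1$, which stays bounded as $\delta\to0$ along a fixed direction outside $\ker\mathcal H$. Theorem 1 reaches a distance independent of $\rho$ and gives an unbounded gain of the exact order. It needs neither the quadratic approximation nor a hypothesis on the trajectory. In exchange it uses Assumption A and (W), so the two sets of hypotheses are not nested. Proposition 5 shows that a spectral condition is unavoidable.

## 5 Analysis of SAM on Quadratic Losses

### Advantage: A Rising Gradient Norm Does Not Fall Back

A coordinate with $a_i<0$ grows while $r_t>|a_i|$. The difficulty is that $r_t$ oscillates, and a drop in $r_t$ can undo this growth. The next theorem controls the drops.

Let $\omega$ be the norm of the projection of $u_0$ onto the eigenspace of $\lambda_{\max}$, and put $r_*=\min\{\alpha,\kappa\beta\omega\}$.

**Theorem 3.** *Let $\mathcal L$ be quadratic.*

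1. *If $\alpha\le r_t\le r_{t+1}$, then $r_s\ge r_t$ for all $s\ge t$.*
2. *Suppose that (W) holds, $0\le r_0<\alpha$ and $\omega>0$. Then $r_t\ge r_*$ for all $t\ge1$, and $r_t\ge\alpha$ for all*
$$
t>2+\frac{2\log(1/(\kappa\omega))}{\log(1+\kappa(\beta/\alpha-1))}.
$$
3. *Suppose that (W) holds. For Lebesgue-almost every $w_0\in\mathbb R^d$, the vector $b^{-t}(\widetilde w_t-w^*)$ converges to a nonzero eigenvector of $\lambda_{\min}$.*

When the negative curvature is small compared with $r_*$, the gain is explicit.

**Corollary 4.** *Let $\mathcal L$ be quadratic, with $\langle v_{\min},\nabla\mathcal L(w_0)\rangle\ne0$. Suppose that $M<r_*$ and*

$$
\mu_0:=\frac{\eta\rho\lambda_{\min}^2}{b\,\|\nabla\mathcal L(w_0)\|}-1>0 .
$$

*Put $k=M/r_*$ and $\zeta_1=(M^2-br_0)|\langle v_{\min},u_0\rangle|$. Then for every $t\ge1$,*

$$
\frac{|\langle v_{\min},\widetilde w_t-w_0\rangle|}{|\langle v_{\min},w_t-w_0\rangle|}\ \ge\ \mu_0\,(1-k)\,b^{-k}\Big(\frac{\zeta_1}{r_*}\Big)^{k/(1-k)}.
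$$

*The upper limit of the left side as $t\to\infty$ is at most $\mu_0$.*

The number $\mu_0$ depends only on the initial gradient and exceeds every $\mu$ allowed by (3). The factor after it tends to $1$ as $M\to0$, provided that $r_*$, $\mu_0$ and $|\langle v_{\min},u_0\rangle|$ stay bounded away from zero.

### Limitation: The Advantage Depends on the Window and on the Start

The two-cycle of Bartlett et al. passes through

$$
w_c=w^*+\frac{\eta\rho\lambda_{\max}}{2-\eta\lambda_{\max}}v_{\max}.
$$

**Proposition 5.** *Let $\mathcal L$ be quadratic.*

1. *Suppose that $\mathcal H$ has no eigenvalue in $[-\tau,0)$. For a nonempty open set of directions $\xi$ and all small $\delta/\rho$, SAM started at $w^*+\delta\xi$ stays within $O(\rho)$ of $w^*$ forever.*
2. *Suppose that (W) holds and that a unique eigenvalue $-\sigma$ is closest to $-\tau/2$. Fix $R>\|w_c-w^*\|$ and a vector $\xi$ with a nonzero component in every eigenspace. As $\varepsilon\downarrow0$, SAM started at $w_c+\varepsilon\xi$ leaves the ball of radius $R$ about $w^*$ after*
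$$
(1+o(1))\frac{\log(1/\varepsilon)}{\log\big(1+\eta\sigma(1-\sigma/\tau)\big)}
$$
*steps. At that time, the components of $\widetilde w_t-w^*$ outside the eigenspaces of $\lambda_{\max}$ and $-\sigma$ are $o(1)$.*

Part 1 shows that Theorem 1 is false for any wider window. In Part 2, GD needs only $(1+o(1))\log_b(1/\varepsilon)$ steps. SAM is slower there, and it selects the curvature nearest to $-\tau/2$, which need not be the most negative one.

## 6 Conclusion

Under dominant positive curvature, one eigenvalue in $(-\tau,0)$ is enough for SAM to escape from almost every direction. That eigenvalue raises the gradient norm until $v_{\min}$ can take over. SAM then keeps the head start from its first step, worth a factor $\Theta(\rho/\delta)$, for the rest of the escape.

## Appendix A: Limitations

- The results concern exact gradients without momentum.
- We do not treat $|\lambda_{\min}|>\lambda_{\max}$ or the boundary case $\nu=\beta$. The constants $3$ and $1/14$ in Assumption A are not claimed to be optimal.
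- The constant $C$ in Theorem 1 is not explicit and may depend on the dimension. The bounds in Theorem 3 and Corollary 4 do not.
- Time is measured in iterations. Counting two gradients per SAM step, Theorem 1 favors SAM once $\delta/\rho^2$ is small enough.

## Appendix B: Omitted Proofs

### B.1 Proof of Theorem 3

We begin with bounds on the functions $y_i$. Since $|a_i|\le\Lambda$, for $r\ge0$ we have

$$
y_1(r)-y_i(r)=(\Lambda-a_i)(\Lambda+a_i+r)\ge(\Lambda-a_i)r,\qquad
-y_i(r)\le r\big(1+\min\{M,r/4\}\big). \tag{4}
$$

Let $r\le\alpha$. If $a_i<0$, then $-y_i(r)\le y_1(r)$ by the definition of $\alpha$. If $a_i>0$, then $-y_i(r)\le r\le y_1(r)$ because $r\le\beta$. Hence $|y_i(r)|\le y_1(r)$ for all $i$, and

$$
r_t\le\alpha\ \Longrightarrow\ r_{t+1}\le y_1(r_t). \tag{5}
$$

The value $y_1(\alpha)$ equals $\alpha$ or one of the numbers $-y_i(\alpha)$, and $y_1(r)/r$ is decreasing. Thus (4) gives

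$$
r\ge\alpha\ \Longrightarrow\ y_1(r)\le r\big(1+\min\{M,\alpha/4\}\big)\quad\text{and}\quad|y_i(r)|\le br\ \text{ for all }i. \tag{6}
$$

Finally, $\alpha\ge\Lambda^2/(2-\Lambda+M)\ge\Lambda^2/2$. In case (a) of Assumption A, this yields

$$
\frac{bM^2}{\alpha}\le\frac{(1+M)(2-2M)}9\le\frac29. \tag{7}
$$

In the next two lemmas, write $r,r',r'',r'''$ for $r_t,\dots,r_{t+3}$, and likewise for $u$ and $z$. Put $\Delta=r'-r$, $y_i=y_i(r)$ and $y_i'=y_i(r')=y_i-b_i\Delta$. Let $E[f_i]=\sum_iu_i^2f_i$, which is a weighted average. By (2),

$$
E[y_i^2]=r'^2,\qquad E[y_i^2y_i'^2]=r'^2r''^2. \tag{8}
$$

**Lemma 6.** *If $\alpha\le r\le r'$, then $r''\ge r$.*

*Proof.* Expanding with (8) and $E[y_iy_i']=r'^2-\Delta E[b_iy_i]$ gives

$$
r'^2(r''^2-r^2)=E\Big[(rr'-y_iy_i')^2+r\Delta\,(y_i^2-2b_ir'y_i+r'^2)\Big].
$$

The bracket is nonnegative if $|b_i|\le1$ or $b_iy_i\le0$. The remaining case is $a_i=-x<0$ and $y_i>0$. There (4) and (6) give

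$$
y_i\le(1+M-\Lambda-x)r\le(1-x)r .
$$

Hence $rr'-y_iy_i'\ge r(r'-y_i)\ge r(\Delta+xr)$. The second term in the bracket is at least

$$
-2x\,r\Delta\,r'y_i\ \ge\ -2x(1-x)r^2\Delta(r+\Delta)\ \ge\ -r^2(\Delta+xr)^2 .
$$

So the bracket is nonnegative in this case too. ∎

**Lemma 7.** *If $\max\{r,\alpha\}\le r''<r'$, then $r'''\ge r''$.*

*Proof.* Write $r''=\theta r+(1-\theta)r'$ with $0<\theta\le1$.

**Case 1: $\theta\le1/2$.** Put $p_i=y_i/r'$, $q_i=y_i'/r''$ and $s_i=y_i(r'')/r''$. Then

$$
E[p_i^2]=E[p_i^2q_i^2]=1,\qquad E[p_i^2q_i^2s_i^2]=(r'''/r'')^2 .
$$

It suffices to prove, for each coordinate, that

$$
G:=p^2q^2s^2+(1-2\theta)p^2+\theta-(2-\theta)p^2q^2\ \ge\ 0, \tag{9}
$$

because $E[G]=(r'''/r'')^2-1$. Since $y_i(\cdot)$ is affine, $s=\theta(r'/r'')p+(1-\theta)q$.

Suppose first that $pq\ge0$. Then $|s|\ge|p|^\theta|q|^{1-\theta}$. The AM–GM inequality with weights $1$, $1-2\theta$ and $\theta$ gives

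$$
p^2q^2s^2+(1-2\theta)p^2+\theta\ \ge\ (2-\theta)\big(p^2q^2s^2\,|p|^{2-4\theta}\big)^{1/(2-\theta)}\ \ge\ (2-\theta)p^2q^2 .
$$

Suppose next that $pq<0$. Put $g=b_i\Delta/r''$, so that $s=q+\theta g$. The identity

$$
s^2=(1-2\theta)q^2-\tfrac12\theta(1-2\theta)g^2+2\theta(q+g/2)^2
$$

gives

$$
G\ge(1-2\theta)p^2(q^2-1)^2+\theta(1-J),\qquad J:=p^2q^2\big(3+\tfrac12(1-2\theta)g^2\big).
$$

We show that $J\le1$. Let $\ell=1/(1-\theta)\in[1,2]$. We have $\Delta\le r'\le\ell r''$, so $(1-2\theta)g^2\le b_i^2\,\ell(2-\ell)$. Since $y_i$ and $y_i'$ have opposite signs, $|y_i|+|y_i'|=|b_i|\Delta$, and therefore $|pq|\le b_i^2\ell/4$.

If $|b_i|\le15/14$, then

$$
J\le\frac{b_i^4}{16}\,\ell^2\big(3+\ell(2-\ell)\big)\le\frac34\Big(\frac{15}{14}\Big)^4<1,
$$

because the polynomial in $\ell$ increases on $[1,2]$.

Otherwise $b_i>15/14$, so case (a) holds. Here $0<y_i\le M^2$ and $|y_i'|\le br'$. By (7), $|pq|\le bM^2/\alpha\le2/9$. As $b_i\le2$, we get $J\le5(2/9)^2<1$. This proves (9).

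**Case 2: $\theta>1/2$.** Put $c=\langle u,Bu'\rangle$ and $c'=\langle u',Bu''\rangle$. From (2) and the symmetry of $A$,

$$
\langle z'',u\rangle=r'+(r'-r)c,\qquad \langle z''',u'\rangle=r''+(r''-r')c'. \tag{10}
$$

By the second identity, it suffices to show that $c'\le0$. Put $D=\|u''-u\|$ and $h=\Delta/r''$. Since $\langle u'',u\rangle=1-D^2/2$, the first identity reads

$$
c=-\theta-\frac{D^2}{2h}. \tag{11}
$$

We first exclude $\Lambda\ge1$. In that range, (a) holds and $\alpha\ge1/2$. We have $b_iy_i\le b_ia_i^2$. This is at most $4/27$ when $a_i>0$, and at most $2\alpha/9$ when $a_i<0$, by (7). Both bounds are below $\alpha/2$. Hence $-c=E[b_iy_i]/r'<1/2$, contradicting (11).

Thus $\Lambda<1$, so $M\le1/3$ and $\alpha\le\beta\le\Lambda$. We claim that $h\le1/2$. If $r\ge\alpha$, then (6) gives $h\le M$. If $r<\alpha$, then (5) and (6) give

$$
r'\le y_1(r)=y_1(r'')+(1-\Lambda)(r''-r)\le(1+\Lambda/4)r''+(1-\Lambda)\Delta/2 .
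$$

As $r'-r''>\Delta/2$, we obtain $\Lambda\Delta/2\le\Lambda r''/4$, which is the claim.

Finally, by (11),

$$
c'\le c+bD\le-\theta+\frac{b^2h}{2}\le-\frac12+\frac49<0 .\qquad∎
$$

The last lemma turns a lower bound on $r_t$ into escape.

**Lemma 8.** *Assume (W), and let an orbit of (2) satisfy $r_t\ge\alpha$ for all large $t$. Suppose that a coordinate with $a_i=-\nu$ and a coordinate with $a_i=-M$ are nonzero at all times $t\ge1$. Then $b^{-t}z_t$ converges to a nonzero eigenvector of $\lambda_{\min}$.*

*Proof.* Coordinate $i$ is multiplied at time $t$ by $b_i-a_i^2/r_t$. For $a_i=-\nu$, this factor is eventually at least $1+\nu-\nu^2/\alpha$, which exceeds $1$ by (1). So $r_t$ grows at least geometrically, and $\sum_{t\ge1}1/r_t<\infty$.

The product $\prod_{t\ge1}(1-M^2/(br_t))$ has no zero factor, so it converges to a nonzero limit. For $a_i\ne-M$, the multiplier tends to $b_i$, and $|b_i|<b$. ∎

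*Proof of Theorem 3.* **Part 1.** Call $t$ *rising* if $\alpha\le r_t\le r_{t+1}$. Suppose that $t$ is rising and $t+1$ is not. Then $r_t\le r_{t+2}<r_{t+1}$ by Lemma 6, so $t+2$ is rising by Lemma 7. Thus every rising time is followed within two steps by another, and the norm stays at least $r_t$ up to that time. Induction proves the claim.

**Part 2.** Choose $e_1$ so that $|u_{0,1}|=\omega$. Call $t$ *low* if $r_t<\alpha$. Let $t$ be low, with $u_{t,1}\ne0$.

Suppose that neither $t+1$ nor $t+2$ is low. Then either $t+1$ is rising, or Lemma 7 shows that $t+2$ is. By Part 1, no later time is low. Hence the next low time $t^+$, if there is one, is $t+1$ or $t+2$.

Write $r=r_t$. After one step,

$$
|z_{t+1,1}|=y_1(r)|u_{t,1}|=\big(r+(2-\Lambda)(\beta-r)\big)|u_{t,1}|>0.
$$

By (5) and the monotonicity of $y_1(x)/x$, after two steps

$$
|z_{t+2,1}|\ge y_1(y_1(r))\,|u_{t,1}|=\big(r+\Lambda(2-\Lambda)(\beta-r)\big)|u_{t,1}| .
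$$

In either case, $|z_{t^+,1}|\ge(r+\kappa(\beta-r))|u_{t,1}|$.

List the low times as $0=t_0<t_1<\cdots$, and put $\Gamma=1+\kappa(\beta/\alpha-1)>1$. By induction, $t_j\le2j$ and

$$
\alpha>r_{t_j}\ge|z_{t_j,1}|\ge\kappa\beta\omega\,\Gamma^{j-1}\qquad(j\ge1).
$$

Since $\alpha<\beta$, both assertions follow.

**Part 3.** The map $F(z)=Bz-A^2z/\|z\|$ is analytic on the range of $A$ minus the origin. This set is connected because the range has dimension at least two. Take $j$ with $a_j=-M$. At $re_j$, the Jacobian of $F$ is diagonal, with entries $b$ and $b_i-a_i^2/r$ for $i\ne j$. Its determinant is therefore not identically zero.

So $F$ is a local diffeomorphism outside a null set, and preimages of null sets are null. Almost every orbit thus avoids all coordinate hyperplanes. Such an orbit either has no low time, or Part 2 applies from its first low time. Lemma 8 finishes the proof. ∎

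### B.2 Proof of Theorem 1

Take $w^*=0$. We use two lemmas. The first treats the limit $\delta/\rho\to0$. These limiting starts form a null set, so Part 3 of Theorem 3 does not cover them.

**Lemma 9.** *Assume (W). For almost every unit vector $\xi$, the orbit of (2) with $r_0=0$ and $u_0=A\xi/\|A\xi\|$ satisfies the hypotheses of Lemma 8.*

*Proof.* If $\xi_1\ne0$, Part 2 of Theorem 3 gives $r_t>0$ for all $t\ge1$, and $r_t\ge\alpha$ eventually. Each $r_t(\xi)$ is therefore analytic on the connected hemisphere $\xi_1>0$. It is also even in $\xi$.

A coordinate with $a_i=-x<0$ can vanish only if $\xi_i=0$ or $r_t=x^2/(1+x)$ for some $t\ge1$. By analyticity, it suffices to show that this last equality does not hold identically in $\xi$, for $x=\nu$ and for $x=M$.

For $x=\nu$, take $\xi=e_1$. Then $r_t\ge\min\{\alpha,\kappa\beta\}=\min\{\alpha,\Lambda^2,\Lambda^3\}$. This minimum is at least $\nu^2$, since $\nu<\min\{\alpha,1\}$, $\nu\le\Lambda$, and $\nu<\beta\le\Lambda^2$ when $\Lambda\le1$. Hence $r_t>\nu^2/(1+\nu)$.

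It remains to treat $x=M>\nu$. For $0<\phi<1/2$, choose $u_0$ whose squared coordinates $\pi_i(\phi)$ are $1/2$, $\phi$ and $1/2-\phi$ on eigenvectors of $\Lambda$, $-M$ and $-\nu$, respectively. Then

$$
r_t^2=\sum_i\pi_i(\phi)\,a_i^4\prod_{s=1}^{t-1}\big(b_i-a_i^2/r_s\big)^2 .
$$

So $r_1,\dots,r_t$ are nonzero algebraic functions of $\phi$. Continue them together along a complex path to infinity that avoids their finitely many zeros, poles and branch points. The displayed identities persist. By induction on $s$, we get $|r_s|\to\infty$ and

$$
r_s^2/\phi\ \longrightarrow\ M^4(1+M)^{2s-2}-\nu^4(1+\nu)^{2s-2}>0 .
$$

Thus $r_t$ is not constant. ∎

By Taylor's theorem, we can fix $\varepsilon_0\in(0,1/10]$ and $R_0\in(0,1]$ such that the Hessian is Lipschitz on the ball of radius $R_0$, and

$$
\|x\|\le R_0,\quad\|x-\Pi x\|\le3\varepsilon_0\|x\|\quad\Longrightarrow\quad\mathcal L(x)\le\mathcal L(0)-\tfrac14|\lambda_{\min}|\,\|x\|^2. \tag{12}
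$$

The second lemma is a standard perturbation estimate.

**Lemma 10.** *There are $C_1>0$ and $0<R_1\le R_0/4$ with the following property. Let $x_{t+1}=x_t-\eta\nabla\mathcal L(x_t+p_t)$, with $\|p_t\|\le\varrho\le R_0/2$. If $n\ge\max\{\|x_0\|,\,2C_1\varrho/\varepsilon_0\}$ and $nb^t\le R_1$, then*

$$
\|x_t-B^tx_0\|\le\varepsilon_0nb^t .
$$

*Proof.* There is a constant $C_0$ such that $\|x_{s+1}-Bx_s\|\le C_0(\varrho+\|x_s\|^2)$ whenever $\|x_s\|\le R_0/2$. Put $C_1=C_0/M$ and $R_1=\min\{R_0/4,\ \varepsilon_0/(8C_1)\}$.

If the claim holds before time $t$, then $\|x_s\|\le2nb^s\le R_0/2$ for $s<t$. Hence

$$
\|x_t-B^tx_0\|\le C_0\sum_{s<t}b^{t-1-s}(\varrho+4n^2b^{2s})\le C_1b^t(\varrho+4n^2b^t)\le\varepsilon_0nb^t .\qquad∎
$$

*Proof of Theorem 1.* Put $R=R_1/4$, and fix a direction $\xi^\circ$ as in Lemma 9. In particular, $\Pi\xi^\circ\ne0$. All limits below are taken as $(\xi,\rho,\delta/\rho)\to(\xi^\circ,0,0)$.

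*The initial phase.* As $\varsigma\to0$, we have $\eta\nabla\mathcal L(\varsigma x)/\varsigma\to Ax$ locally uniformly. Induction gives, for each fixed $t$,

$$
\widetilde w_t/\rho\to A^+z_t,\qquad w_t/\delta\to B^t\xi^\circ .
$$

Here $A^+$ is the pseudoinverse and $z_t$ is the orbit in Lemma 9. The normalized gradients converge because $A\xi^\circ\ne0$ and $z_t\ne0$ for $t\ge1$.

We now treat both methods at once. Let $(x_t,\varsigma,W_t)$ denote either $(\widetilde w_t,\rho,A^+z_t)$ or $(w_t,\delta,B^t\xi^\circ)$. In both cases, $\Pi(W_t-W_0)\ne0$ for all $t\ge1$, and $b^{-t}W_t$ tends to a nonzero eigenvector of $\lambda_{\min}$. Choose $t_0$ with

$$
\|W_{t_0}\|>\max\{10,\,2C_1/\varepsilon_0\},\qquad\|W_{t_0}-\Pi W_{t_0}\|<\varepsilon_0\|W_{t_0}\| .
$$

Close enough to the limit, $x_{t_0}/\varsigma$ satisfies the same strict inequalities, and no exit occurs by time $t_0$. Moreover,

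$$
\|\Pi(x_t-w_0)\|=\Theta(\varsigma b^t) \tag{13}
$$

for $1\le t\le t_0$.

*The growth phase.* Apply Lemma 10 from time $t_0$ with $n=\|x_{t_0}\|$, taking $\varrho=\rho$ for SAM and $\varrho=0$ for GD. Put $n_t=nb^{t-t_0}=\Theta(\varsigma b^t)$. As long as $n_t\le R_1$,

$$
0.8\,n_t\le\|\Pi x_t\|\le\|x_t\|\le1.1\,n_t,\qquad\|x_t-\Pi x_t\|\le2\varepsilon_0n_t. \tag{14}
$$

Since $b<2$, the last such time has $\|x_t\|\ge0.4R_1>R$. The exit therefore occurs while (14) holds, at time $\log_b(1/\varsigma)+O(1)$. This proves Part 2. Combining (14) with (12) proves Part 3.

Since $\|w_0\|\le\varsigma\le n/10$, (14) extends (13) up to the exit time. By Part 2, $\widetilde T\le T$ when $\delta/\rho$ is small. Dividing the two instances of (13) proves Part 1.

All constants are uniform on a neighborhood of $\xi^\circ$. Let $\Xi$ be the union of these neighborhoods, and cover $\mathcal K$ by finitely many of them. ∎

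### B.3 Proof of Corollary 4

We have $\mu_0=M^2/(br_0)-1>0$, so $r_0<M^2<r_*\le\alpha$. Also $\nu\le M<\alpha\le\beta$, so (W) holds. By Theorem 3, $r_t\ge r_*$ for all $t\ge1$.

Let $\zeta_t=|\langle v_{\min},z_t\rangle|$. The first step reverses the sign of this coordinate, and $\zeta_1=b\mu_0\zeta_0<r_*$. All later multipliers satisfy

$$
b\ \ge\ b-M^2/r_t\ \ge\ 1+(1-k)M\ \ge\ b^{1-k}.
$$

Hence the ratio of displacements equals

$$
\frac{\zeta_t+\zeta_0}{(b^t-1)\zeta_0}. \tag{15}
$$

Since $\zeta_t\le b^t\mu_0\zeta_0$, its upper limit is at most $\mu_0$.

Let $t_1\ge2$ be the first time with $\zeta_{t_1}\ge r_*$. Then $b^{(1-k)(t_1-2)}\zeta_1<r_*$. For $1\le t\le t_1$, this gives

$$
\zeta_t\ \ge\ \zeta_1b^{t-1}b^{-k(t_1-1)}\ \ge\ \zeta_1b^{t-1}\,b^{-k}(\zeta_1/r_*)^{k/(1-k)} .
$$

For $t\ge t_1$, the bound $\zeta_t\le r_t$ gives $\zeta_{t+1}\ge b\zeta_t-M^2$, that is, $\zeta_{t+1}-M\ge b(\zeta_t-M)$. Thus $\zeta_t\ge(1-k)b^{t-t_1}\zeta_{t_1}$. Substituting these bounds into (15) proves the corollary. ∎

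### B.4 Proof of Proposition 5

Here we index the distinct nonzero eigenvalues. Let $n_i$ be the norm of the projection of $z$ onto eigenspace $i$, and let $s^2=\sum_{i\ne1}n_i^2$. One step multiplies $n_i$ by $|m_i(r)|$, where $m_i(r)=-y_i(r)/r$. The point $w_c$ corresponds to $n_1=\beta$ and $s=0$.

Near this point $r=n_1+O(s^2)$, so the next value of $n_1$ satisfies

$$
|n_1'-\beta|\le|1-\Lambda|\,|n_1-\beta|+O(s^2).
$$

Fix a small $\chi>0$. In the box $|n_1-\beta|\le\chi$, $s\le\chi$, we then have $|n_1'-\beta|\le\chi$ and $|r-\beta|\le2\chi$. For $i\ne1$,

$$
m_i(\beta)=1-\frac{a_i(a_i+\beta)}{\beta}>-1, \tag{16}
$$

where the inequality follows from (4) and $y_1(\beta)=\beta$.

**Part 1.** By (16), $|m_i(\beta)|<1$ for all $i\ne1$. So the box is invariant when $\chi$ is small. The orbit with $r_0=0$ and $u_0=e_1$ has $s=0$ and $r_t=\beta(1-(\Lambda-1)^t)\to\beta$. By continuity, all orbits with $(r_0,u_0)$ near $(0,e_1)$ enter the box within a fixed number of steps.

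**Part 2.** Let $a_j=-\eta\sigma$. By (16), $m_j(\beta)$ exceeds $1$ and every $|m_i(\beta)|$ with $i\ne1,j$. Take $\chi$ so small that these strict inequalities persist for $|r-\beta|\le2\chi$, and that $\beta-2\chi>\alpha$.

Let $t_1$ be the first time with $s>\chi$. Before $t_1$, the orbit stays in the box, $n_j$ grows by factors $m_j(\beta)+O(\chi)$, and $n_i/n_j$ decays geometrically for $i\ne1,j$. Therefore, as $\varepsilon\to0$,

$$
t_1=(1+O(\chi)+o(1))\frac{\log(1/\varepsilon)}{\log m_j(\beta)} .
$$

At times $t_1-1$ and $t_1$, the norm $n_j$ is bounded away from zero, and $n_i=o(1)$ for $i\ne1,j$.

Some time before $t_1$ is rising. If none were, we would have $r_{t_1-1}\le r_0=\beta+o(1)$. In the step from $t_1-1$, the term $n_1^2$ would then decrease by at most $o(1)$, while $n_j^2$ would increase by an amount bounded away from zero. So $t_1-1$ would be rising, a contradiction.

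Part 1 of Theorem 3 now gives $r_t\ge\beta-2\chi$ for all $t$. Since $m_j$ is increasing, $n_j$ keeps growing geometrically. The exit thus occurs by time $t_1+O(1)$, and for small $\chi$ it does not occur before $t_1$. The multipliers are bounded by (6), so the other components are still $o(1)$ at the exit. Components in $\ker A$ are $O(\varepsilon)$ throughout.

Since $m_j(\beta)=1+\eta\sigma(1-\sigma/\tau)$, letting $\chi\to0$ completes the proof. ∎
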